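# Local Variance- and Gap-Dependent Regret Bounds for Infinite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tabular Markov decision processes (MDPs), Zamir, Zurek and Chen (2026) bound both the average-reward regret and the $\gamma$-regret by $\widetilde O(\sqrt{SA\,\mathrm{Var}^\star}+\Gamma HSA)$. Here $\mathrm{Var}^\star$ is the cumulative transition variance, $\Gamma\le S$ is the largest support size, and $H$ is a known bound on the span. When optimal play is noisy, this bound grows like $\sqrt T$. We give a polynomial-time algorithm for which a state-action pair with variance $\sigma^2$, $N$ visits and gap $G$ adds only $\widetilde O(\min\{\sqrt{N\sigma^2},\sigma^2/G\})$ to the pseudo-regret. The resulting bound implies the earlier one and is polylogarithmic in $T$ on every instance. Its additive term is $\widetilde O(\min\{H,D\}SA)$, where $D$ is the diameter, so communicating MDPs need no prior knowledge. On every ergodic MDP with a unique optimal policy, the coefficient of $\log T$ in the average-reward regret is optimal for that instance, up to a universal constant and an additive term logarithmic in the gaps. We also show that Bellman gaps alone cannot control the average-reward regret.

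## 1 Introduction

In infinite-horizon reinforcement learning, the learner follows one trajectory of an unknown MDP and is never reset. The average-reward regret compares its rewards with the optimal gain. The $\gamma$-regret compares them with the normalized discounted values of the states it visits.

Zamir et al. (2026) treat both objectives with one algorithm, FOCUS. Their main theorem states that, given an upper bound $H$ on the span of the optimal value function, its regret is
$$\widetilde O\big(\sqrt{SA\,\mathrm{Var}^\star}+\Gamma HSA\big).$$
The leading term is minimax optimal and vanishes in deterministic MDPs.

However, this term charges for all the noise along the trajectory, including noise met long after the optimal policy has been identified. In bandits, the variance-aware bound is instead a sum of variance-to-gap ratios times $\log T$ (Audibert et al., 2009). We prove a bound of this kind for infinite-horizon MDPs, without giving up the guarantee of FOCUS.

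| Algorithm | Leading term | Additive term | Priorless? |
|---|---|---|---|
| UCRL2 (Jaksch et al., 2010) | $D^2S^2A/\Delta_{\rm gain}$ | depends on mixing | yes |
| PMEVI-DT (Boone and Zhang, 2024) | $\sqrt{\mathrm{sp}(h^\star)SAT}$ | $\mathrm{sp}(h^\star)S^{5/2}A^{3/2}T^{9/20}$ | yes |
| FOCUS (Zamir et al., 2026) | $\sqrt{SA\sum_xN_T(x)\sigma_x^2}$ | $\Gamma HSA$ | no |
| Theorem 3.3 | $\sum_x\min\big\{\sqrt{N_T(x)\sigma_x^2},\frac{\sigma_x^2}{\Delta(x)+g(x)}\big\}$ | $\min\{H,D\}SA$ | if $D<\infty$ |

*Table 1: Expected average-reward regret, up to logarithms. Sums run over state-action pairs, $\Delta$ is the Bellman gap, and $g$ is any margin with zero overhead (Section 3.2).*

### 1.1 Contributions

Our main result, Theorem 3.3, replaces the leading term of FOCUS by the sum in Table 1. It holds in both settings and at all horizons simultaneously. Every MDP has a strictly positive margin, so the sum stays bounded as $T$ grows.

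The theorem also improves the additive term. It replaces $\Gamma$ by $\min\{\Gamma,\log(SA)\}$, answering a question of Zamir et al., and it replaces $H$ by $\min\{H,D\}$.

In the average-reward setting, if the optimal stationary distribution is unique, the variances of the pairs it uses do not enter the coefficient of $\log T$ (Theorem 3.6). For ergodic MDPs, the remaining variance-to-gap terms are necessary instance by instance (Corollary 3.8).

### 1.2 Related Work

**Online Average-Reward.** The closest work is Zamir et al. (2026). We keep their scheme of solving a clipped optimistic Bellman equation to convergence. Span clipping is due to Fruit et al. (2018). KL-based optimism appears in Burnetas and Katehakis (1997) and Filippi et al. (2010). Talebi and Maillard (2018) give it a variance-aware $\sqrt T$ analysis.

The exact asymptotic constant is known for ergodic MDPs (Burnetas and Katehakis, 1997) and for communicating MDPs (Boone and Maillard, 2025; Boone, 2025). Those results are sharper than ours in the limit, but do not give minimax bounds at finite horizons.

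**Gap-Dependent Bounds.** For episodic MDPs, Simchowitz and Jamieson (2019) introduced the idea of discarding estimation errors smaller than a gap. Dann et al. (2021) averaged gaps along policies, and Chen et al. (2025) weighted them by variances. Our margins adapt these ideas to trajectories without resets. Yang et al. (2021) give logarithmic bounds for discounted Q-learning in terms of the minimum gap.

**Decoupling.** We use the leave-one-out construction of Agarwal et al. (2020) and Li et al. (2020). We also use the doubling batches and the counting of visit profiles of Zhang et al. (2024), whose argument needs a layered MDP. Our additional ingredient is a fresh random choice of batches in every episode.

## 2 Preliminaries

**MDP Basics.** The MDP has $S\ge2$ states and $A\ge2$ actions. We write $x=(s,a)$ for a pair and $\mathcal X$ for the set of pairs. Rewards $r(x)\in[0,1]$ are known and transition laws $P_x$ are unknown. Let $\Gamma=\max_x|\mathrm{supp}\,P_x|$, and let $D\in[1,\infty]$ be the diameter. Policies are stationary and deterministic, with gain $\rho^\pi$ and bias $h^\pi$.

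A parameter $\gamma\in(0,1]$ covers both settings.

- For $\gamma<1$, the MDP is arbitrary. Set $v=V^\star_\gamma-\min V^\star_\gamma$ and $\rho=(1-\gamma)\min V_\gamma^\star$, where $V_\gamma^\star$ is the optimal discounted value.
- For $\gamma=1$, the MDP is weakly communicating. Set $v=h^\star-\min h^\star$ and $\rho=\rho^\star$, where $h^\star$ and $\rho^\star$ are the optimal bias and gain.

The Bellman gap is $\Delta(x)=\rho+v(s)-r(x)-\gamma P_xv$. It satisfies $\min_a\Delta(s,a)=0$. Since $\rho+(1-\gamma)v\le1$, we have
$$v(s)\ge P_xv-1,\qquad \Delta(x)\le1+\mathrm{sp}(v),\qquad \mathrm{sp}(v)\le\min\{D,\tfrac1{1-\gamma}\},\tag{1}$$
where $\mathrm{sp}(f)=\max f-\min f$. The bound by $D$ follows by summing the first inequality along a fastest route to a maximizer of $v$.

**Online RL and Regrets.** The learner plays $x_t=(s_t,a_t)$ at time $t$, and $N_T(x)$ counts the plays of $x$ up to time $T$. Define
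$$\mathrm{Regret}_\gamma(T)=\sum_{t\le T}\big(\rho+(1-\gamma)v(s_t)-r(x_t)\big),\qquad \mathrm{Gap}(T)=\sum_{t\le T}\Delta(x_t).$$
The first quantity is the $\gamma$-regret for $\gamma<1$ and the average-reward regret for $\gamma=1$. The second is the pseudo-regret. They are related by
$$\mathrm{Regret}_\gamma(T)=\mathrm{Gap}(T)+\gamma\sum_{t\le T}\big(P_{x_t}v-v(s_{t+1})\big)+\gamma\big(v(s_{T+1})-v(s_1)\big).\tag{2}$$
Their expectations therefore differ by at most $\mathrm{sp}(v)$. The martingale in (2) fluctuates even under optimal play, so logarithmic bounds concern the pseudo-regret or the expected regret.

**Additional Notation.** Let $\mathbb V_x(f)$ be the variance of $f$ under $P_x$. Put $\sigma_x^2=\mathbb V_x(v)$ and $\mathrm{Var}^\star=\sum_xN_T(x)\sigma_x^2$. Let $\mathrm{Clip}_H(f)=\min\{f,\min f+H\}$ and $L=L(T)=3\log(SAT/\delta)$. The letter $C$ denotes universal constants, and a fraction with zero denominator is $+\infty$.

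## 3 Main Results

### 3.1 Algorithm

Each pair $x$ has a *level* $\ell(x)$, initially $0$. After $2^{j+1}$ plays at level $j$, it moves to level $j+1$. The two halves of those $2^{j+1}$ observed next states become the *batches* $(x,j+1,0)$ and $(x,j+1,1)$. A batch of level $j\ge1$ thus has $n_j=2^{j-1}$ samples. We set $n_0=1/2$.

Let $T_i=2^{2^i}$ for $i\ge0$, and let $T_{-1}=0$. *Phase* $i$ consists of the times $T_{i-1}<t\le T_i$, and $L_i=L(T_i)$. A new *episode* begins at the start of each phase and after each change of level. Data are kept across phases.

> **Algorithm 1.** *Input:* $\gamma\in(0,1]$, $\delta\in(0,1)$, $H\in[1,\infty]$. At the start of each episode of phase $i$:
>
> 1. Draw fresh independent fair bits $\omega(x)$, $x\in\mathcal X$.
> 2. If $\ell(x)=0$, set $U_x(f)=\max f$. Otherwise let $\widehat P_x$ be the empirical law of batch $(x,\ell(x),\omega(x))$, and set
> $$U_x(f)=\max\big\{pf:\ p\text{ a distribution on states},\ \mathrm{KL}(\widehat P_x\|p)\le L_i/n_{\ell(x)}\big\}.$$
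> 3. With $\hat\gamma=\min\{\gamma,1-1/T_i\}$, let $(Q,V)$ solve
> $$Q(x)=r(x)+\hat\gamma U_x(V),\qquad V=\mathrm{Clip}_H\big(\max_aQ(\cdot,a)\big).$$
> 4. Until the episode ends, follow a policy $\pi$ with $Q(s,\pi(s))\ge\max_aQ(s,a)-1/T_i$ for all $s$.

The maps $U_x$ and $\mathrm{Clip}_H$ are monotone and commute with adding constants. Step 3 therefore defines a $\hat\gamma$-contraction, and $Q$ and $V$ take values in $[0,1/(1-\hat\gamma)]$.

**Computational Complexity.** Evaluating $U_x$ reduces to one-dimensional root finding (Filippi et al., 2010). Step 4 needs $O(T_i\log T_i)$ sweeps of value iteration, and there are $O(SA\log T)$ episodes. The running time is polynomial in $S$, $A$ and $T$, though larger than that of FOCUS.

### 3.2 Gap Parameters

An error at a pair with zero gap can cause a mistake elsewhere. A margin spreads the cost of a policy's mistakes over all the pairs that it plays.

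**Definition 3.1.** A function $g:\mathcal X\to[0,\infty)$ is a *margin with overhead* $B\ge0$ if, for every policy $\pi$, there are a function $w\ge0$ on states and a possibly empty set $O$ that $\pi$ never leaves, such that:

- **(M1)** From each $s\in O$, the expected undiscounted sum of all gaps under $\pi$ is at most $B$.
- **(M2)** For each $s\notin O$ and $x=(s,\pi(s))$, we have $g(x)\le\Delta(x)+w(s)-\gamma P_xw$. If also $\Delta(x)>0$, then $w(s)\le B$.

Margins are used only in the analysis. Let $\Delta_{\min}$ be the smallest positive Bellman gap, and let $\Delta_{\rm gain}$ be the smallest positive value of $\rho^\star-\rho^\pi(s)$. Set either to $1$ if no such value exists.

**Lemma 3.2.** In (b) and (c), assume $\mathrm{sp}(v)>0$.

- **(a)** Every MDP has an $\varepsilon>0$ such that $g\equiv\varepsilon$ is a margin with overhead $0$. Hence so is $g\equiv0$.
- **(b)** If $\gamma<1$, then $g(x)=(1-\gamma)\Delta_{\min}\sigma_x^2/(3\,\mathrm{sp}(v))$ is a margin with overhead $0$.
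- **(c)** If $\gamma=1$, then $g(x)=\Delta_{\rm gain}\big(\frac12+\frac{\sigma_x^2}{4\,\mathrm{sp}(v)}\big)$ is a margin with overhead $3\max_\pi\mathrm{sp}(h^\pi)$.

The proof is in Appendix D.

### 3.3 Main Results for Both Settings

From now on, assume $H\ge\mathrm{sp}(v)$ and
$$\bar H:=\min\{H,D,\tfrac1{1-\gamma}\}<\infty.$$
Write $\bar\Gamma=\min\{\Gamma,\log(SA)\}$.

**Theorem 3.3 (Local Variance- and Gap-Dependent Bound).** *Fix any margin $g$ with overhead $B$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge2$,*
$$\mathrm{Gap}(T)\le C\sum_{x}\min\Big\{\sqrt{N_T(x)\sigma_x^2L},\ \frac{\sigma_x^2L}{\Delta(x)+g(x)}\Big\}+C\bar\Gamma\bar HSAL^2+CB\big(SAL+(1-\gamma)T\big)$$
*and*
$$\mathrm{Regret}_\gamma(T)\le\mathrm{Gap}(T)+C\big(\sqrt{\mathrm{Var}^\star L}+\bar HL\big).$$

The proof is in Appendix B. With Lemma 3.2(a), the first bound is polylogarithmic in $T$ on every instance. Taking $g\equiv0$ and applying Cauchy–Schwarz gives the following.

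**Corollary 3.4 (Variance-Dependent Bound).** *With probability at least $1-\delta$, for all $T\ge2$,*
$$\mathrm{Regret}_\gamma(T)\le C\sqrt{SA\,\mathrm{Var}^\star L}+C\bar\Gamma\bar HSAL^2.$$

Since $\bar\Gamma\le\Gamma$ and $\bar H\le H$, this contains the discounted theorem of Zamir et al. Their average-reward theorem follows by their reduction with $\gamma=1-1/T$. That reduction uses $\mathrm{Regret}_1(T)\le\mathrm{Regret}_\gamma(T)+(1-\gamma)T\,\mathrm{sp}(V_\gamma^\star)$ and $\mathrm{sp}(V_\gamma^\star)\le2\,\mathrm{sp}(h^\star)$.

In a communicating MDP one may take $H=\infty$, which gives $\widetilde O(\sqrt{SA\,\mathrm{Var}^\star}+DSA)$ without prior knowledge. This is compatible with their lower bound for prior-free algorithms, whose instances have large diameter.

Lemma 3.2(b) gives an explicit bound in the discounted setting.

**Corollary 3.5 (Logarithmic $\gamma$-Regret).** *If $\gamma<1$, then with probability at least $1-\delta$, for all $T\ge2$,*
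$$\mathrm{Gap}(T)\le CL\sum_x\min\Big\{\frac{\sigma_x^2}{\Delta(x)},\ \frac{\mathrm{sp}(V_\gamma^\star)}{(1-\gamma)\Delta_{\min}}\Big\}+C\bar\Gamma\bar HSAL^2.$$

### 3.4 Main Results for Average-Reward Setting

Let $\gamma=1$. With Lemma 3.2(c), pair $x$ contributes at most
$$CL\min\Big\{\frac{\sigma_x^2}{\Delta(x)+\Delta_{\rm gain}},\ \frac{\mathrm{sp}(h^\star)}{\Delta_{\rm gain}}\Big\}$$
to the sum in Theorem 3.3. In the long run, one can often drop both the overhead and the terms of optimal pairs.

A distribution $\mu$ on pairs is *stationary* if $\sum_a\mu(s,a)=\sum_x\mu(x)P_x(s)$ for all $s$. It is *optimal* if also $\sum_x\mu(x)r(x)=\rho^\star$. Call $u\in\mathbb R^S$ a *potential* if
$$\Delta^u(x):=\rho^\star+u(s)-r(x)-P_xu\ge0\quad\text{for all }x.$$

**Theorem 3.6 (Coefficient of $\log T$).** *Fix the MDP and $\delta$. Algorithm 1 satisfies $\mathbb E\,\mathrm{Regret}_1(T)=O(\log T)$. Suppose further that the optimal stationary distribution is unique, with support $Z$. Then for every potential $u$ with $\Delta^u>0$ outside $Z$,*
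$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Regret}_1(T)}{\log T}\le C\sum_{x\notin Z}\Big[\frac{\sigma_x^2}{\Delta^u(x)}+\bar H\log\Big(2+\frac{\bar H}{\Delta^u(x)}\Big)\Big]+C\bar HSA.$$

Such a potential exists by strict complementarity in the average-reward linear program. The proof is in Appendix E.

### 3.5 Lower Bounds for Average-Reward Regret

An algorithm is *consistent* if its expected regret is $o(T^c)$ for all $c>0$ on every communicating MDP. Algorithm 1 with $H=\infty$ is consistent.

Call $x$ *isolated* for a potential $u$ if, in some recurrent class of some policy, $x$ is the only pair played with $\Delta^u>0$. The next bound is an explicit special case of the classical change-of-measure bounds (Burnetas and Katehakis, 1997; Boone and Maillard, 2025).

**Theorem 3.7.** *For every communicating MDP, potential $u$ and consistent algorithm,*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Regret}_1(T)}{\log T}\ge\sum_{x\text{ isolated}}\Big(\frac{\mathbb V_x(u)}{4\Delta^u(x)}-\mathrm{sp}(u)\Big).$$

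**Corollary 3.8 (Instance Optimality).** *Suppose the optimal stationary distribution is unique and visits every state, as in any ergodic MDP with a unique optimal policy. Let $\mathcal K=\sum_{x:\Delta(x)>0}\sigma_x^2/\Delta(x)$. The coefficient of $\log T$ is at most*
$$C\mathcal K+C\bar HSA\log(2+\bar H/\Delta_{\min})$$
*for Algorithm 1, and at least $\mathcal K/4-\mathrm{sp}(h^\star)SA$ for every consistent algorithm.*

**Corollary 3.9 (Bellman Gaps Do Not Suffice).** *For each $\varepsilon\in(0,1/16]$, there is an MDP with $S=4$, $A=2$, $D\le8$ and $\Delta_{\min}\ge1/4$ on which every consistent algorithm has coefficient at least $1/(128\varepsilon)-1$.*

Thus no logarithmic bound can depend on $S$, $A$, $D$ and $\Delta_{\min}$ alone. Appendix F proves these three statements.

## 4 Technical Highlights

### 4.1 Discarding Small Errors without a Horizon

Episodic analyses ignore errors smaller than a gap divided by the horizon. Here there is no horizon to divide by. We first show that every policy played satisfies
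$$\Delta(x)+\phi(s)\le\beta(x)+\gamma P_x\phi,\qquad 0\le\phi\le3\bar H,$$
where $\beta(x)$ is a confidence width for the single pair $x$.

The function $\phi$ is a convex transform of the value error. Its curvature absorbs the variance of that error at each state, whereas Zamir et al. control this variance after summing over time. Because the inequality is pointwise, we can subtract the function $w$ of a margin from $\phi$. This removes every width below the margin.

### 4.2 How Redrawing Batches Helps

Leave-one-out analysis fails online because the levels depend on the data. There are only $\exp(\widetilde O(SA))$ sequences of level vectors. A union bound over them is affordable if its cost is shared among all pairs, but that requires the errors of different pairs to be independent.

The fresh bits create enough independence. If a pair has a large error for a non-negligible fraction of bit vectors, this usually remains true after a random $1/(8L)$ fraction of the bits is fixed. We can therefore hide one batch at each of many pairs, and test each hidden batch against value functions that use no other hidden batch. These tests are conditionally independent.

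## 5 Conclusion

We strengthened the variance-dependent bound of FOCUS to a pair-by-pair bound that is polylogarithmic in $T$ and has an additive term linear in $SA$ up to logarithms. We have not shown that the margin terms or the overhead are optimal at finite horizons. Our instance-wise optimality statement covers only the MDPs of Corollary 3.8.

## A Technical Lemmas

Let $\widehat P$ be the empirical law of $n$ independent draws from $P$, and let $U(f)=\max\{pf:\mathrm{KL}(\widehat P\|p)\le L/n\}$. The first lemma is essentially due to Cappé et al. (2013).

**Lemma A.1.** For fixed $f$, $\ \mathbb P(U(f)<Pf)\le e(n+1)e^{-L}$.

*Proof.* If $Pf=\max f$, then $\widehat Pf=Pf$ almost surely. Otherwise put $y=(Pf-f)/(\max f-Pf)$, so that $Py=0$ and $\min y=-1$. Let $\theta^*$ maximize $F(\theta)=\widehat P\log(1+\theta y)$ on $[0,1]$.

If $\theta^*=0$, then $\widehat Py\le0$ and $U(f)\ge\widehat Pf\ge Pf$. Otherwise $F'(\theta^*)\ge0$, with equality unless $\theta^*=1$. The measure $\widehat P/(1+\theta^*y)$ then has mass $1-F'(\theta^*)$. Placing the remaining mass on a maximizer of $f$ gives a distribution $p$ with $py=0$ and $\mathrm{KL}(\widehat P\|p)\le F(\theta^*)$. Hence $U(f)<Pf$ implies $nF(\theta^*)>L$.

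For $\theta\in\frac n{n+1}\theta^*+[0,\frac1{n+1}]$, we have $1+\theta y\ge\frac n{n+1}(1+\theta^*y)$. Thus $\int_0^1e^{nF(\theta)}d\theta\ge e^{nF(\theta^*)}/(e(n+1))$. The integral has mean $1$, so Markov's inequality applies. ∎

For $\kappa>0$, put $y=(f-Pf)/\kappa$ and define
$$E(f,\kappa)=\exp\big(-n\widehat P\log(1-y)-2nPy^2\big)$$
if $\kappa\ge2\,\mathrm{sp}(f)$. Set $E(f,\kappa)=0$ otherwise.

**Lemma A.2.** For fixed $f$ and $\kappa$, $\ \mathbb E\,E(f,\kappa)\le1$. Moreover, for every $f$ and every positive $\kappa\ge2\,\mathrm{sp}(f)$,
$$\log E(f,\kappa)\le n\,\mathrm{KL}(\widehat P\|P),\qquad U(f)-Pf\le\frac{2\,\mathrm{Var}_P(f)}\kappa+\frac{\kappa\,(L+\log E(f,\kappa))}n.$$

*Proof.* Since $|y|\le1/2$ and $Py=0$, we have $P\frac1{1-y}\le1+2Py^2$. This gives the bound on the mean.

For positive $\psi$, Jensen's inequality gives $\widehat P\log\psi\le\mathrm{KL}(\widehat P\|p)+\log p\psi$. Taking $p=P$ and $\psi=1/(1-y)$ proves the second claim. Taking $p$ feasible for $U$ and $\psi=1-y$ gives
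$$py\le L/n-\widehat P\log(1-y)=(L+\log E(f,\kappa))/n+2Py^2.$$
Multiply by $\kappa$. ∎

## B Proof of Theorem 3.3

Generate the next states of each pair from its own i.i.d. sequence. Batches are disjoint segments of these sequences. They are therefore independent, and defined whether or not the learner reaches them.

In Steps 1–4, fix a phase $i$. Put $J=\log_2T_i$ and $m=SAJ+1$. During the phase, levels are at most $J$, and there are at most $m$ episodes. A subscript $k$ refers to episode $k$. When discussing a pair $x$, we write $n=n_{\ell_k(x)}$.

**Step 1: Good episodes.** If $D<\infty$, let $d_z(s)$ be the minimal expected time to reach $z$ from $s$. A batch of $x$ of size $n$ is *good* if:

- **(G1)** $U_x(f)\ge P_xf$ for $f=v$ and, when $D<\infty$, for every $f=-d_z$.
- **(G2)** $\log E\big(v,\,2\bar H+\sigma_x\sqrt{n/L_i}\big)\le L_i$.
- **(G3)** $n\,\mathrm{KL}(\widehat P_x\|P_x)\le\Gamma\log(n+1)+L_i$.

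Lemma A.1 controls (G1). Lemma A.2 and Markov's inequality control (G2). For (G3), there are at most $(n+1)^\Gamma$ empirical laws $q$, each with probability at most $e^{-n\mathrm{KL}(q\|P_x)}$.

There are $2SAJ\le SAT_i$ batches of level at most $J$, and $n+1\le T_i$. So all of them are good except with probability $5S^2AT_i^2e^{-L_i}$. An episode is *good* if its selected batches are good. This is determined when the episode starts.

**Step 2: Leave-one-out scores.** Fix a level vector $\ell$, bits $\omega$, and a pair $x$ with $\ell(x)\ge1$. Let $V^q$ solve the equations in Step 3 of Algorithm 1 with $Q(x)$ replaced by the constant $q$. It does not depend on the batch of $x$.

With $\mathcal Q=\{0,1/T_i,2/T_i,\dots,T_i\}$, define
$$E_x(\ell,\omega)=\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}E(V^q-v,\,32\bar H),$$
where $E$ is evaluated on the selected batch of $x$. By Lemma A.2, its conditional mean given all other batches is at most $1$.

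Let $\lambda_k(x)=\log^+E_x(\ell_k,\omega_k)$, with $\lambda_k(x)=0$ at level $0$. Let $\lambda_{x,j}$ be its maximum over the episodes of the phase with $\ell_k(x)=j$, or $0$ if there are none. The next lemma is proved in Appendix C.1.

**Lemma B.1 (Decoupling).** Except with probability $(mSA+1)e^{-L_i}$,
$$\sum_{x,j}\lambda_{x,j}\le CL_i\big(SAJ\log(SA)+L_i\big).$$

In good episodes, Lemma A.2 and (G3) also give
$$\lambda_k(x)\le\Gamma\log(n+1)+L_i\le\Gamma J+L_i.\tag{3}$$
This is always at most $2\Gamma L_i$, and it is at most $2L_i$ if $L_i\ge SAJ$. If $L_i<SAJ$, we can use Lemma B.1 instead. On the events above, we conclude that
$$\sum_x\sum_{j=0}^J(L_i+\lambda_{x,j})\le C\bar\Gamma SAJL_i.\tag{4}$$

**Step 3: A drift inequality.** Define $\beta_k=\beta_k'+\beta_k''$ by
$$\beta_k'(x)=8\sigma_x\sqrt{L_i/n},\qquad \beta_k''(x)=146\bar H\min\Big\{1,\frac{L_i+\lambda_k(x)}n\Big\}.$$
The next lemma is proved in Appendix C.2.

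**Lemma B.2.** In a good episode, there is a function $\phi_k$ with values in $[0,3\bar H]$, determined at the start of the episode, such that for all $s$ and $x=(s,\pi_k(s))$,
$$\Delta(x)+\phi_k(s)\le\beta_k(x)+\gamma P_x\phi_k.$$

**Step 4: Discarding small widths.** Let $G=\Delta+g$ and $b_k=(\beta_k-G/4)^+$. Take $O$ and $w$ from Definition 3.1 for the policy $\pi_k$.

For $s\notin O$, (M2) gives $\beta_k(x)\le b_k(x)+\Delta(x)/2+(w(s)-\gamma P_xw)/4$. With Lemma B.2, this yields
$$\tfrac12\Delta(x)+(\phi_k-w/4)(s)\le b_k(x)+\gamma P_x(\phi_k-w/4).\tag{5}$$
For $s\in O$, let $\chi(s)\in[0,B]$ be the expected sum in (M1). Define
$$\Phi_k(s)=\begin{cases}\max\{\phi_k(s)-w(s)/4,\,-B\},&s\notin O,\\ 3\bar H+B-\chi(s),&s\in O.\end{cases}$$
Then $-B\le\Phi_k\le3\bar H+B$, and $\Phi_k\ge\phi_k-w/4$ everywhere. We claim that for every $s$,
$$\tfrac12\Delta(x)+\Phi_k(s)\le b_k(x)+(1-\gamma)B+P_x\Phi_k.\tag{6}$$
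There are three cases.

- If $s\in O$, then $P_x\Phi_k-\Phi_k(s)=\Delta(x)$, because $\pi_k$ never leaves $O$.
- If $s\notin O$ and $\Phi_k(s)=\phi_k(s)-w(s)/4$, use (5) and $\gamma P_x\Phi_k\le P_x\Phi_k+(1-\gamma)B$.
- Otherwise $w(s)>4B$, so $\Delta(x)=0$ by (M2). Also $\Phi_k(s)=-B\le P_x\Phi_k$.

**Step 5: Summing along the trajectory.** Put $K=3\bar H+2B$ and $Y_k=1+(3\bar H+B-\Phi_k)/K$, which takes values in $[1,2]$. Let $k_t$ be the episode at time $t$, and write $b_t=b_{k_t}(x_t)$ and $e_t=b_t+(1-\gamma)B-\Delta(x_t)/4$. By (6),
$$P_{x_t}Y_{k_t}\le Y_{k_t}(s_t)(1+e_t/K)\le Y_{k_t}(s_t)\exp(e_t/K).$$
Hence
$$\prod_{t\le T}\frac{Y_{k_t}(s_{t+1})}{Y_{k_t}(s_t)}\exp(-e_t/K),$$
stopped before the first bad episode, is a nonnegative supermartingale. By Ville's inequality, it stays below $e^{L_0}$ except with probability $e^{-L_0}$.

Within an episode, the ratios telescope to at least $1/2$. There are at most $CSA\log T$ episodes up to time $T$. So if all episodes are good,
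$$\mathrm{Gap}(T)\le4\sum_{t\le T}b_t+4(1-\gamma)BT+CKSAL.\tag{7}$$

**Step 6: Recombining.** Every phase begun by time $T$ has $T_i\le T^2$, and so $L_i\le2L$. At the $\iota$-th play of $x$ we have $n\ge\iota/8$, and hence $\beta_k'(x)\le32\sigma_x\sqrt{L/\iota}$. Also,
$$\sum_{\iota\le N_T(x)}\Big(32\sigma_x\sqrt{L/\iota}-\frac{G(x)}4\Big)^+\le C\min\Big\{\sqrt{N_T(x)\sigma_x^2L},\ \frac{\sigma_x^2L}{G(x)}\Big\},$$
because the summand vanishes for $\iota>128^2\sigma_x^2L/G(x)^2$.

A pair is played at most $4n_j$ times at level $j$. By (4), the terms $\beta''$ of phase $i$ sum to at most $C\bar\Gamma\bar HSAL\,2^i$. Over all phases they sum to at most $C\bar\Gamma\bar HSAL^2$. Since $b_k\le(\beta_k'-G/4)^++\beta_k''$, inequality (7) proves the first bound.

For the second bound, let $X_t=P_{x_t}v-v(s_{t+1})$. For $\kappa\ge\bar H$, the process $\exp(\sum_{t\le T}X_t/\kappa-\mathrm{Var}^\star/\kappa^2)$ is a supermartingale, since $e^y\le1+y+y^2$ for $|y|\le1$. Except with probability $T_ie^{-L_i}$,
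$$\sum_{t\le T}X_t\le\mathrm{Var}^\star/\kappa+\kappa L_i\quad\text{for all }T\text{ and all }\kappa\in\{\bar H,2\bar H,\dots,T_i\bar H\}.$$
For $T$ in phase $i$, choose the smallest such $\kappa$ with $\kappa\ge\sqrt{\mathrm{Var}^\star/L_i}$ and apply (2).

Charge the failure event of Step 5 to phase $0$. The failure probabilities of phase $i$ then total at most $4(SAT_i)^2e^{-L_i}\le\delta/T_i$. Since $\sum_{i\ge0}1/T_i<1$, the proof is complete. ∎

## C Missing Proofs from Appendix B

### C.1 Proof of Lemma B.1

**Quantiles.** Let $\Lambda_x(\ell)$ be the largest $\lambda$ such that $\log^+E_x(\ell,\omega)\ge\lambda$ for at least an $e^{-L_i}$ fraction of the vectors $\omega$. It is a function of the batches.

The bits $\omega_k$ are uniform given all batches and the past. So except with probability $mSAe^{-L_i}$, we have $\lambda_k(x)\le\Lambda_x(\ell_k)$ for all episodes $k$ of the phase and all $x$ with $\ell_k(x)\ge1$.

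The vectors $\ell_k$ lie on a maximal increasing chain in $\{0,\dots,J\}^{\mathcal X}$. Each such chain has $m$ elements, and there are at most $(SA)^{SAJ}$ chains. Fix one. For $j\ge1$, let $\Lambda_{x,j}$ be the maximum of $\Lambda_x(\ell)$ over its elements with $\ell(x)=j$. It suffices to bound $\sum_{x,j}\Lambda_{x,j}$ for all chains simultaneously.

**Independent tests.** Let $W$ contain each pair independently with probability $\alpha=1/(8L_i)$, and let $\zeta$ be an independent uniform bit vector. Call the batches $(x,j,\zeta(x))$ with $x\in W$ *hidden*.

For $x\in W$, let $\bar E_x(\ell)$ be the average of $E_x(\ell,\omega)$ over the subcube
$$\omega(x)=\zeta(x),\qquad \omega(x')=1-\zeta(x')\ \text{ for all }x'\in W\setminus\{x\}.$$
Let $F_{x,j}=1+\sum_\ell\bar E_x(\ell)$, where the sum is over the elements of the chain with $\ell(x)=j$.

The only hidden batch on which $F_{x,j}$ depends is $(x,j,\zeta(x))$. Given $W$, $\zeta$ and the non-hidden batches, the variables $F_{x,j}$ are therefore independent, with means at most $1+m$. Consequently
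$$\Xi=\sum_{x\in W}\sum_{j=1}^J\log\frac{F_{x,j}}{1+m}\quad\text{satisfies}\quad\mathbb Ee^{\Xi}\le1.$$
By Jensen's inequality, $\mathbb E\exp(\mathbb E_{W,\zeta}\Xi)\le1$. Apply Markov's inequality and a union bound. Except with probability $e^{-L_i}$, every chain satisfies
$$\alpha\sum_{x,j}\Big(\mathbb E_{W,\zeta}[\log F_{x,j}\mid x\in W]-\log(1+m)\Big)\le SAJ\log(SA)+L_i.\tag{8}$$

**Random restriction.** Fix the batches and $(x,j)$. We claim that
$$\mathbb E_{W,\zeta}[\log F_{x,j}\mid x\in W]\ge(\Lambda_{x,j}-L_i-1)/4.\tag{9}$$
Since $F_{x,j}\ge1$, we may assume that the right side is positive. Take $\ell$ attaining $\Lambda_{x,j}$. For some value $b$ of $\omega(x)$, the set $\mathcal R$ of remaining bit vectors with $E_x(\ell,\omega)\ge e^{\Lambda_{x,j}}$ has density at least $e^{-L_i}$.

Let $\nu$ be uniform on $\mathcal R$, and let $\nu'$ be its marginal on $W'=W\setminus\{x\}$. We use the chain-rule argument behind Shearer's inequality. Order the pairs other than $x$, and write $\mathsf H$ for entropy under $\nu$. Conditioning reduces entropy, so
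$$\mathrm{KL}(\nu'\|\mathrm{unif})\le\sum_{x'\in W'}\Big(\log2-\mathsf H\big(\omega(x')\mid\text{all earlier bits}\big)\Big).$$
The right side has mean $\alpha\,\mathrm{KL}(\nu\|\mathrm{unif})\le\alpha L_i=1/8$.

The restriction $z$ of $1-\zeta$ to $W'$ is uniform. By Pinsker's and Jensen's inequalities,
$$\mathbb P\big(2^{|W'|}\nu'(z)<\tfrac12\big)\le2\,\mathbb E\,\mathrm{TV}(\nu',\mathrm{unif})\le\sqrt{2\alpha L_i}=\tfrac12.$$
The density of $\mathcal R$ in the subcube fixed by $z$ is its overall density times $2^{|W'|}\nu'(z)$. Independently, $\zeta(x)=b$ with probability $1/2$. So with probability at least $1/4$, we have $F_{x,j}\ge\frac12e^{\Lambda_{x,j}-L_i}$. This proves (9).

Substitute (9) into (8) and use $\log(1+m)\le L_i$. ∎

### C.2 Proof of Lemma B.2

We drop the index $k$. Call $s$ *clipped* if $V(s)<\max_aQ(s,a)$. In that case $V(s)=\min V+H=\max V$. Minimizers of $V$ are never clipped. Note that (G1) holds trivially at level $0$.

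**Span.** We show that $\mathrm{sp}(V)\le\bar H$. The bounds $H$ and $1/(1-\gamma)$ are immediate, so suppose $D<\infty$. Let $z$ maximize $V$, and let $s$ minimize $V+d_z$, with minimum $c'$.

Suppose $c'<V(z)$. Then $s\ne z$ and $V(s)<V(z)-1$, so $s$ is not clipped. Choose $x=(s,a)$ with $P_xd_z=d_z(s)-1$. By (G1),
$$V(s)\ge\hat\gamma U_x(c'-d_z)\ge\hat\gamma(V(s)+1).$$
Thus $V(s)\ge\frac1{1-\hat\gamma}-1\ge V(z)-1$, a contradiction. Hence $V\ge V(z)-d_z\ge V(z)-D$.

**Optimism.** Let $c=\min(V-v)$ and $f=V-v-c$, so that $0\le f\le2\bar H$. If a clipped state minimizes $V-v$, then so does every minimizer of $V$, because $\mathrm{sp}(v)\le H$. We can therefore choose an unclipped minimizer $s$ and a pair $x=(s,a)$ with zero gap. By (G1) and $\gamma-\hat\gamma\le1/T_i$,
$$v(s)+c\ge r(x)+\hat\gamma P_xv+\hat\gamma c\ge\rho+v(s)-\bar H/T_i+\hat\gamma c.$$
Hence $(1-\hat\gamma)c\ge\rho-\bar H/T_i$.

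Now take any $s$ and $x=(s,\pi(s))$. The map $U_x$ is subadditive and $v+f\ge0$, so
$$V(s)\le r(x)+\hat\gamma c+\gamma U_x(v)+\gamma U_x(f)+1/T_i.$$
Combining the last two inequalities gives
$$\Delta(x)+f(s)\le\gamma\big(U_x(v)-P_xv\big)+\gamma U_x(f)+2\bar H/T_i.\tag{10}$$

**Widths.** We claim that
$$\Delta(x)+f(s)\le\gamma P_xf+\frac{\gamma\mathbb V_x(f)}{8\bar H}+\frac{\beta(x)}2.\tag{11}$$
If $L_i+\lambda(x)\ge n$, which includes level $0$, this holds because the left side is at most $4\bar H$. Otherwise, Lemma A.2 and (G2) give
$$U_x(v)-P_xv\le4\sigma_x\sqrt{L_i/n}+4\bar HL_i/n.$$

The solutions $V^q$ satisfy $V^{Q(x)}=V$ and
$$\|V^q-V^{q'}\|_\infty\le\max\{|q-q'|,\ \hat\gamma\|V^q-V^{q'}\|_\infty\}.$$
So some $q\in\mathcal Q$ has $\|V^q-V\|_\infty\le1/T_i$. The function $V^q-v$ has span at most $3\bar H$ and variance at most $2\mathbb V_x(f)+2/T_i^2$. Also,
$$\log E(V^q-v,32\bar H)\le\log|\mathcal Q|+\lambda(x)\le L_i+\lambda(x).$$
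The map $U_x-P_x$ is $2$-Lipschitz and ignores constants. Lemma A.2 therefore yields
$$U_x(f)-P_xf\le\frac{\mathbb V_x(f)}{8\bar H}+\frac{32\bar H(2L_i+\lambda(x))}n+\frac3{T_i}.$$
Substituting both bounds into (10) and using $n\le T_i$ proves (11).

**Convex transform.** Let $\psi(y)=y+y^2/(4\bar H)$ and $\phi=\psi(f)$. Then $0\le\phi\le3\bar H$ and $1\le\psi'(f)\le2$.

Let $Y$ equal $f(s')$, with $s'\sim P_x$, with probability $\gamma$, and let $Y=0$ otherwise. Then $\mathrm{Var}(Y)\ge\gamma\mathbb V_x(f)$, and convexity gives
$$\gamma P_x\phi=\psi(\mathbb EY)+\frac{\mathrm{Var}(Y)}{4\bar H}\ge\phi(s)+\psi'(f(s))\big(\gamma P_xf-f(s)\big)+\frac{\gamma\mathbb V_x(f)}{4\bar H}.$$
By (11), the right side is at least $\phi(s)+\Delta(x)-\beta(x)$. ∎

## D Proof of Lemma 3.2

Fix $\pi$, and call $s$ a *mistake state* if $\Delta(s,\pi(s))>0$.

**(a)** Let $O$ be the set of states from which no mistake state is reachable. Let $\tau$ be the number of steps until the chain is in $O$ or at a mistake state. This set is reachable from every state, so $\tau$ has finite mean. Put $w(s)=\varepsilon\,\mathbb E_s^\pi\tau$.

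At states outside $O$ that are not mistake states, $w(s)-\gamma P_xw\ge\varepsilon$. At mistake states, $w=0$, and $\varepsilon+\gamma P_xw\le\Delta(x)$ for small $\varepsilon$. There are finitely many policies, so one $\varepsilon$ works for all of them.

**A variance inequality.** Let $R=\mathrm{sp}(v)$ and $\bar v=R-v$. By (1), $P_x\bar v\ge\bar v(s)-1$, so $\bar v(s)^2-(P_x\bar v)^2\le2R$. With $w_1=(R^2-\bar v^2)/(2R)\in[0,R/2]$, this reads
$$\sigma_x^2/(2R)\le1+w_1(s)-P_xw_1.\tag{12}$$

**(b)** By (12), the expected discounted sum of variances from any state is at most $2R/(1-\gamma)+R^2\le3R/(1-\gamma)$. The expected discounted sum of $g$ is thus at most $\Delta_{\min}$.

Take $O=\emptyset$, and let $w(s)$ be the expected discounted sum of $g$ strictly before the first visit to a mistake state. At mistake states, $w=0$ and $g(x)+\gamma P_xw\le\Delta_{\min}$. At other states, $w(s)=g(x)+\gamma P_xw$.

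**(c)** Let $O=\{s:\rho^\pi(s)=\rho^\star\}$. The policy never leaves $O$, since $\rho^\pi(s)=P_x\rho^\pi$ and $\rho^\pi\le\rho^\star$. Let $w_0=h^\pi-v-\min(h^\pi-v)$, which is at most $2\max_{\pi'}\mathrm{sp}(h^{\pi'})$. The Poisson equation gives
$$\Delta(x)+w_0(s)-P_xw_0=\rho^\star-\rho^\pi(s).$$
On $O$ the right side is zero, and telescoping proves (M1). Outside $O$ it is at least $\Delta_{\rm gain}$. By (12), (M2) then holds with $w=w_0+\Delta_{\rm gain}w_1/2$, which is at most $3\max_{\pi'}\mathrm{sp}(h^{\pi'})$. ∎

## E Proof of Theorem 3.6

Here $O(\cdot)$ and $o(\cdot)$ may depend on the MDP, $H$, $u$ and $\delta$. We use the margin $g\equiv\varepsilon$ from Lemma 3.2(a).

Let $I_t$ indicate that the episode at time $t$ is good. In phase $i$, $\mathbb P(I_t=0)\le1/T_i$, so bad episodes add $O(\log\log T)$ to the expected pseudo-regret. Taking expectations in (6) and telescoping within good episodes gives
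$$\mathbb E\,\mathrm{Gap}(T)\le2\,\mathbb E\sum_{t\le T}I_tb_t+C\bar HSA\log T+o(\log T).\tag{13}$$

By (3), in good episodes,
$$\beta_k(x)\le8\sigma_x\sqrt{L_i/n}+146\bar H\min\{1,2L_i/n\}+146\bar H\Gamma\log(n+1)/n.\tag{14}$$
Fix $\theta>0$ and subtract $\theta/3$ from each term. The last term exceeds $\theta/3$ at finitely many levels. Summing the other two as in Step 6 gives, on every trajectory,
$$\sum_{t\le T:\,x_t=x}I_t\big(\beta_{k_t}(x)-\theta\big)^+\le C\Big(\frac{\sigma_x^2}\theta+\bar H\log\big(2+\bar H/\theta\big)\Big)\log T+O(1).\tag{15}$$
With $\theta=\varepsilon/4$, (13) and (15) give $\mathbb E\,\mathrm{Gap}(T)=O(\log T)$. By (2), this proves the first claim.

**Pairs in $Z$.** By Azuma's inequality, $N_t/t$ satisfies the stationarity equations up to an error that tends to zero in probability. Its average gap also tends to zero in probability. The optimal distribution $\mu^\star$ is the only stationary distribution with zero average gap. By compactness, $N_t/t\to\mu^\star$ in probability.

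So with probability $1-o(1)$, every $x\in Z$ has $n\ge\mu^\star(x)\sqrt{T_i}/16$ throughout phase $i$. For large $i$, (14) then forces $I_tb_t=0$ at these pairs. On the complementary event, (15) bounds their contribution in phase $i$ by $O(2^i)$. Their expected contribution in phase $i$ is therefore $o(2^i)$, and these contributions sum to $o(\log T)$.

**Pairs outside $Z$.** Here we use
$$b_t\le\big(\beta_{k_t}(x_t)-\Delta^u(x_t)/4\big)^++\Delta^u(x_t)/4.$$
Bound the first part by (15). Telescoping gives $\mathbb E\sum_{t\le T}\Delta^u(x_t)=\mathbb E\,\mathrm{Gap}(T)+O(1)$. The second part thus adds at most $\frac12\mathbb E\,\mathrm{Gap}(T)+O(1)$ to the right side of (13). Rearranging completes the proof. ∎

## F Proofs of the Lower Bounds

**Proof of Theorem 3.7.** Telescoping gives
$$\mathbb E\,\mathrm{Regret}_1(T)=\sum_x\Delta^u(x)\,\mathbb EN_T(x)+O(1).\tag{16}$$
Fix an isolated $x$, and write $d=\Delta^u(x)$. We may assume $\mathbb V_x(u)>4d\,\mathrm{sp}(u)$, since otherwise its term in the theorem is nonpositive.

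Let $y=2d(u-P_xu)/\mathbb V_x(u)$, so that $|y|\le1/2$. Define a second MDP, marked by primes, by replacing $P_x$ with $P_x'=(1+y)P_x$. Supports are unchanged, and
$$P_x'u=P_xu+2d,\qquad \mathrm{KL}(P_x\|P_x')\le P_xy^2=4d^2/\mathbb V_x(u).$$
The quantity $r+P'u-u-\rho^\star$ equals $d$ at $x$ and $-\Delta^u$ at other pairs. The recurrent class that isolates $x$ therefore has gain above $\rho^\star$. Write the new optimal gain as $\rho^\star+\eta$, with $\eta>0$.

Let $\mathcal E=\{N_T(x)<\eta T/(2d)\}$. Consistency and (16) give $\mathbb P(\mathcal E)\to1$.

In the second MDP, $\mathrm{Gap}'(T)\ge\eta T-dN_T(x)+M_T-O(1)$, where $M_T$ is a martingale with bounded increments. By Azuma's inequality, $\mathcal E$ implies $\mathrm{Gap}'(T)\ge\eta T/4$ except with exponentially small probability. Markov's inequality and consistency then give $\mathbb P'(\mathcal E)\le T^{-1+o(1)}$.

By the chain rule and data processing for relative entropy,
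$$\mathbb EN_T(x)\,\mathrm{KL}(P_x\|P_x')\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2\ge(1-o(1))\log T.$$
Substitute into (16). ∎

**Proof of Corollary 3.8.** Take a policy whose gaps are all zero. Each of its recurrent classes carries an optimal stationary distribution. By assumption, the policy is therefore irreducible and plays exactly the pairs of $Z$.

For $x=(s,a)\notin Z$, change its action at $s$ to $a$. The state $s$ remains reachable from every state, so it is recurrent. Uniqueness forces $\Delta(x)>0$, and $x$ is isolated for $h^\star$. Apply Theorems 3.6 and 3.7 with $u=h^\star$. ∎

**Proof of Corollary 3.9.** Use states $1,2,3,4$.

- At state $1$, the learner may stay with reward $\frac12+\varepsilon$, or move to $2$ with reward $0$.
- At state $2$, it may move to $1$ with reward $0$, or *gamble*. Gambling has reward $\frac12$ and leads to states $1,3,4$ with probabilities $8\varepsilon,q,q$, where $q=\frac12-4\varepsilon\ge\frac14$.
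- At states $3$ and $4$, both actions lead to $2$. The rewards are $0$ at state $3$ and $1$ at state $4$.

The diameter is at most $2/q\le8$. The Bellman equation gives $\rho^\star=\frac12+\varepsilon$ and $h^\star=(0,\,\varepsilon-\frac14,\,-\frac34,\,\frac14)$. The only positive Bellman gaps are $\frac34$ and $\frac14+2\varepsilon$.

Now take $u=(0,\rho^\star,0,1)$. Then $\Delta^u$ equals $6\varepsilon$ at the gamble, $2\rho^\star$ at the move from $2$ to $1$, and $0$ elsewhere. The policy that moves from $1$ to $2$ and gambles isolates the gamble. The variance of $u$ at this pair is $q(1-q)\ge3/16$, and $\mathrm{sp}(u)=1$. Theorem 3.7 gives the bound $1/(128\varepsilon)-1$. ∎
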